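# Best-of-$N$ – The Number of Polytopes in Finite-Budget LLM Ensembling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weighted majority voting over $K$ large language models (LLMs) with a budget of $N$ generations. As $N\to\infty$, the weights that solve a problem form one polytope, and the best-of-$\infty$ method of Komiyama, Oba and Oyamada rests on this fact. We determine how much of this structure survives at finite $N$. Let $s$ bound the number of answers, and let $m=\min\{N,s\}$ be large. To reproduce the accuracy of every weight within a fixed error, a random union of $\Theta((\log m)^{5/4})$ polytopes is sufficient. In the worst case it is also necessary, even for two LLMs. The upper bound extends mixed-integer weight optimization to large finite budgets. The lower bound has a statistical consequence. Given exact answer distributions, learning $\varepsilon$-optimal weights for small $\varepsilon$ takes $\Theta(K\log\log m/\varepsilon^2)$ labeled problems, provided $K$ and $1/\varepsilon$ are at most small powers of $m$. At $N=\infty$ it takes $\Theta(K/\varepsilon^2)$, for any number of answers.

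## 1 Introduction

A standard way to spend test-time computation is to sample $N$ answers from an LLM and return the most frequent one (Wang et al., 2023). With several LLMs, each sample can come from a model chosen at random according to a weight vector $w$. Good weights let the models correct one another.

Komiyama et al. (2025) choose the weights in the limit $N\to\infty$. Their polytope lemma says that each problem is then solved on a single polytope of weights, which leads to a mixed-integer linear program (MILP). They describe the finite-$N$ problem as requiring exponentially many answer combinations, and they deploy a max-margin solution of the limiting program instead. Since every real budget is finite, we ask how far the polytope lemma can be extended.

Our main contribution is a tight answer for large budgets and answer sets (Section 3). Put $m=\min\{N,s\}$, where $s$ bounds the number of answers. We construct a problem with two LLMs on which every weight is correct in the limit. At budget $N$, its accuracy moves between 1% and 99% on the order of $(\log m)^{5/4}$ times as the weight varies. Conversely, for any number of LLMs, a random union of $O((\log m)^{5/4})$ explicit polytopes reproduces the accuracy of all weights within any fixed error. Both results follow from approximations of the vote given in Section 2.

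Finally, we count the labeled problems needed to learn weights from exact answer distributions (Section 4). Under the size restrictions of Theorem 4, a finite budget multiplies this number by $\Theta(\log\log m)$. The lower bound holds for every learning algorithm, so the limiting objective is statistically easier as well as geometrically simpler. Appendix A compares these results with earlier work.

Logarithms are natural. The symbols $c,C,m_0$ denote positive absolute constants whose values may change between occurrences.

## 2 Best-of-$N$ for a single answer distribution

Label the answers $0,1,\dots,s-1$, with $0$ the gold answer and $s\ge2$. Draw $N$ answers independently from a distribution $p$, and let $X_j$ count answer $j$. The winner maximizes $X_j+U_j$, where the priorities $U_j$ are independent and uniform on $(0,1)$. Ties are thus broken uniformly. Let $G_N(p)$ be the probability that the gold answer wins.

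Write
$$\lambda_j=Np_j,\qquad x=\sqrt{\lambda_0},\qquad D_j=\frac{\lambda_0-\lambda_j}{x},\qquad \zeta=2\sqrt{\log N}.$$
Let $Z_0,\dots,Z_{s-1}$ be independent standard normal variables, and let $\bar Z_j$ be $Z_j$ clipped to $[-\zeta,\zeta]$. Define
$$\Psi_N(p)=\mathbb P\Big[Z_0>\max_{j\ge1}(\bar Z_j-D_j)\Big].$$
The first lemma is useful when the gold answer receives many votes. Its error does not depend on $s$. We prove it in Appendix B.

**Lemma 1** (Gaussian approximation). *If $N\ge2$ and $p_0>0$, then $|G_N(p)-\Psi_N(p)|\le C(\log N)/x$.*

The second lemma is useful when the gold answer receives few votes.

**Lemma 2** (Poisson approximation). *Replacing the counts $X_j$ by independent $\mathrm{Poisson}(\lambda_j)$ variables changes the winning probability by at most $(\lambda_0+6)/\sqrt N$.*

*Proof.* Add one draw to a vote of size $k$, keeping the priorities. The gold answer can become the winner only if the new draw is gold, which has probability $p_0$.

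The gold answer can cease to be the winner only if the new draw is the new winner $J$ and the new counts satisfy $X_J\le X_0+1$. Given the new counts and the priorities, the last draw equals $J$ with probability $X_J/(k+1)$. Hence this event has probability at most $\mathbb E[X_0+1]/(k+1)$, and
$$|G_{k+1}(p)-G_k(p)|\le p_0+\frac1{k+1}.$$
Independent Poisson counts correspond to a vote of size $N'\sim\mathrm{Poisson}(N)$. The change is therefore at most
$$\mathbb P[N'<N/2]+(p_0+2/N)\,\mathbb E|N'-N|\le \frac4N+\frac{\lambda_0+2}{\sqrt N}.\qquad\square$$

## 3 LLM ensemble

A *problem* $q$ specifies the gold answer and the answer distributions $p^{(1)},\dots,p^{(K)}$ of $K$ LLMs. A weight $w$ in the simplex $\Delta_K$ gives the mixture $p(w)=\sum_iw_ip^{(i)}$. Its accuracy is
$$a_N(q,w)=G_N(p(w)).$$
We omit $q$ when it is fixed. A *benchmark* is a finitely supported distribution $\mathcal D$ over problems, with objective $f_N(w)=\mathbb E_{q\sim\mathcal D}\,a_N(q,w)$. A weight is *$\varepsilon$-optimal* if its objective is within $\varepsilon$ of the maximum.

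### 3.1 Best-of-$\infty$

The *margin* of $w$ is $p_0(w)-\max_{j\ge1}p_j(w)$. Set $a_\infty(w)=1$ if the margin is positive and $a_\infty(w)=0$ otherwise. The polytope lemma of Komiyama et al. (2025) says that $a_\infty$ is the indicator of a set cut out by $s-1$ strict linear inequalities.

Finite-budget accuracy takes fractional values, so its counterpart needs a random set. A *representation of size $L$ and error $\varepsilon$* is a random union $\mathcal U$ of at most $L$ polytopes in $\Delta_K$ such that
$$\big|\mathbb P[w\in\mathcal U]-a_N(w)\big|\le\varepsilon\qquad\text{for every }w\in\Delta_K.$$
Let $L_\varepsilon(N,s)$ be the least size that suffices for every problem with at most $s$ answers and any number of LLMs. At $N=\infty$, one polytope suffices with no error.

### 3.2 Best-of-$N$

Our example has two LLMs, so we identify $w\in[0,1]$ with the weight of the second. It provides many intervals of weights, each of which can be made successful or unsuccessful independently of the others. The proof is in Appendix C.

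**Theorem 1** (Islands). *Let $m=\min\{N,s\}\ge m_0$ and $m^{-1/200}\le\eta\le1/4$. There are disjoint open intervals $I_1,\dots,I_L\subset(0,m^{-1/12})$ and points $v_\ell\in I_\ell$, where*
$$L\ge c\,\frac{(\log m)^{5/4}}{(\log(1/\eta))^{1/4}},$$
*with the following property. For every $S\subseteq\{1,\dots,L\}$, some problem with two LLMs and at most $s$ answers satisfies:*

1. *$a_N(v_\ell)\ge1-\eta$ for every $\ell\in S$.*
2. *$a_N(w)\le\eta$ for every $w\notin\bigcup_{\ell\in S}I_\ell$.*
3. *The margin is positive and strictly increasing on $[0,1]$.*

The next theorem is the converse. The proof is in Appendix D.

**Theorem 2** (Finite-budget polytope lemma). *Let $0<\varepsilon<1/2$, $N\ge C\varepsilon^{-8}$ and $m=\min\{N,s\}$. Then*
$$L_\varepsilon(N,s)\le C\log\frac m\varepsilon\left(\frac{(\log m)^{1/4}}{\sqrt\varepsilon}+\frac1{\varepsilon^2}\right).$$
*Each polytope is cut out of $\Delta_K$ by at most $s+1$ explicit non-strict linear inequalities.*

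Together they determine the number of polytopes.

**Theorem 3** (Number of polytopes). *Fix $0<\varepsilon<1/2$. For finite $N$ and $\min\{N,s\}$ sufficiently large in terms of $\varepsilon$,*
$$L_\varepsilon(N,s)=\Theta_\varepsilon\big((\log\min\{N,s\})^{5/4}\big).$$
*The lower bound holds for two LLMs, even if the pieces may be arbitrary convex sets and only their expected number is counted.*

*Proof.* Theorem 2 gives the upper bound. For the lower bound, apply Theorem 1 with $\eta=(1-2\varepsilon)/4$ and $S=\{1,\dots,L\}$. Let $b_\ell$ be the right endpoint of $I_\ell$. Any representation of error $\varepsilon$ satisfies
$$\mathbb P[v_\ell\in\mathcal U,\ b_\ell\notin\mathcal U]\ge1-2\eta-2\varepsilon=\frac{1-2\varepsilon}2.$$
The points $v_\ell$ for which this event occurs lie in different convex pieces, because any two are separated by a point outside $\mathcal U$. The expected number of pieces is thus at least $L(1-2\varepsilon)/2$. $\square$

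For a fixed large $s$, the lower bound persists for arbitrarily large finite $N$. This is compatible with convergence on each fixed problem, since the hard problem depends on $N$.

**Origin of the exponent.** Informally, the gold answer needs an expected lead of about $z\sqrt{\lambda_0}$ to beat $M$ tied rivals, where $z=\sqrt{2\log M}$. Its actual lead is affine in $w$, whereas this required lead is concave. A tangent approximates the required lead within one standard deviation over a range of length about $z^{-1/2}$ in $\log\lambda_0$. The relevant range has length of order $\log m$, and $z$ can be of order $\sqrt{\log m}$. This gives $(\log m)^{1+1/4}$ pieces.

**Max-margin solutions.** Take $S\neq\emptyset$ in Theorem 1. Every weight is optimal for best-of-$\infty$, and the unique max-margin weight is $w=1$. At budget $N$, this weight and both individual LLMs have accuracy at most $\eta$. Another mixture has accuracy at least $1-\eta$.

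**MILP formulation.** Assume $N\ge C\varepsilon^{-8}$. Draw $n$ problems from a benchmark, and independently draw for each the representation of Theorem 2, of size $L$. Write polytope $r$ of draw $t$ as $\{w:A_{tr}w\ge0\}$, with entries scaled into $[-1,1]$. Consider
$$\max_{w\in\Delta_K,\ y\in\{0,1\}^{n\times L}}\ \sum_{t,r}y_{tr}
\quad\text{s.t.}\quad \sum_ry_{tr}\le1\ \ \forall t,\qquad A_{tr}w\ge-(1-y_{tr})\mathbf 1\ \ \forall t,r.$$
This program maximizes the number of sampled unions that contain $w$. The $nL(s+1)$ inequalities induce at most $(CnLs)^K$ membership patterns. By the Vapnik–Chervonenkis inequality, $n=O(K\log(s/\varepsilon)/\varepsilon^2)$ draws estimate all membership probabilities within $\varepsilon$, with probability at least $3/4$. On that event, every solution is $4\varepsilon$-optimal for $f_N$.

## 4 Learning the weights

A learner receives $n$ independent problems from an unknown benchmark and returns one weight vector. It sees the gold answers and the exact answer distributions. Our lower bounds therefore also apply to learners that see only generations.

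Let $n^*(K,N,s,\varepsilon)$ be the least $n$ for which some learner returns an $\varepsilon$-optimal weight with probability at least $3/4$, on every benchmark with $K$ LLMs and at most $s$ answers. The following theorem is proved in Appendix E.

**Theorem 4** (Number of labeled problems). *Let $K,s\ge2$ and $0<\varepsilon\le1/32$.*

1. *For every finite $N$, with $m=\min\{N,s\}$,*
$$n^*(K,N,s,\varepsilon)\le C\,\frac{K\log(e+\log m)}{\varepsilon^2}.$$
2. *If also $m\ge m_0$, $K\le m^{1/12}$ and $\varepsilon\ge m^{-1/200}$, then*
$$n^*(K,N,s,\varepsilon)\ge c\,\frac{K\log\log m}{\varepsilon^2}.$$
3. *In the limit, $n^*(K,\infty,s,\varepsilon)=\Theta(K/\varepsilon^2)$, with constants independent of $s$.*

The lower bound in part 2 hides one favorable island in each of $K-1$ coordinates. For the upper bounds, we show that a short representation leaves few substantially different near-optimal weights. This avoids both a $\log s$ factor and a $\log(1/\varepsilon)$ factor.

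## 5 Conclusion

At a fixed approximation error and for large $\min\{N,s\}$, the single polytope of best-of-$\infty$ becomes $\Theta((\log\min\{N,s\})^{5/4})$ polytopes in the worst case. This is few enough to retain a MILP, but it provably increases the number of labeled problems needed.

Our results concern the worst case, and we have not optimized constants. The hard problems have a small gold probability and many nearly tied wrong answers. We do not claim that current benchmarks contain such problems. The sharp dependence of $L_\varepsilon$ on $\varepsilon$, and the analogue for adaptive stopping, remain open.

## A Related work

**Learning ensemble weights.** The ensemble model, the polytope lemma and the limiting MILP are due to Komiyama et al. (2025). Zhang and Amini (2026) analyze learning for the limiting objective. With $n$ labeled problems, their excess-risk bound contains the term $\sqrt{K\log(sn)/n}$, and they also give a corollary for finite deployment. Lin et al. (2026) settle the rates for the two-answer submodel of that paper and treat weighted votes with boundedly many answers. Both papers address noise from finitely many *training* generations, which we do not. With exact distributions, Theorem 4 removes the logarithm from the term above. It also gives the rate for competing with the best weight at a finite *test-time* budget.

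**Voting with a finite budget.** The function $G_N$ goes back to multinomial selection (Bechhofer et al., 1959). Chen et al. (2024) show that benchmark accuracy can be non-monotone in $N$, and Liu (2026) obtains infinitely many reversals for binary voting. These effects come from averaging over problems. The oscillations in Theorem 1 occur on one problem, at one budget, as the weight varies. Li and Li (2026) study how merging wrong answers or moving mass between them changes finite-budget accuracy. We know of no earlier bound on the number of convex pieces.

**Multiclass learning.** Best-of-$\infty$ is a multiclass linear predictor in the sense of Daniely and Shalev-Shwartz (2014). Their compression scheme already avoids dependence on the number of labels, and the standard agnostic compression bound then gives $O(K\log(1/\varepsilon)/\varepsilon^2)$. Cohen et al. (2025) treat general multiclass classes up to logarithmic factors, without requiring the output to belong to the class. Our Lemma 3 uses the leave-one-out argument for random convex programs (Calafiore and Campi, 2005). Bounding packings by sampling and then chaining follows Dudley (1978) and Haussler (1995); we apply this only to near-optimal weights. The lower bound at $N=\infty$ is the standard one for shattered sets.

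## B Proof of Lemma 1

We may assume $x\ge C_0\log N$ for a large constant $C_0$, since otherwise the claim is trivial. Note that $x\le\sqrt N$.

We use the theorem of Komlós, Major and Tusnády (1975) in the following form. The empirical distribution function $F_N$ of $N\ge2$ independent uniform variables can be coupled with a Brownian motion $W$ so that, with probability at least $1-1/N$,
$$\sup_{0\le t\le1}\big|N(F_N(t)-t)-\sqrt N\,(W(t)-tW(1))\big|\le C\log N.$$
Partition $[0,1]$ into intervals of lengths $p_j$, and write the increment of $W$ over interval $j$ as $\sqrt{p_j}Z_j$. If $p_j=0$, take a fresh normal variable for $Z_j$. On the coupling event, for all $j$,
$$X_j=\Big(1-\frac{W(1)}{\sqrt N}\Big)\lambda_j+\sqrt{\lambda_j}\,Z_j+e_j,\qquad|e_j|\le C\log N.\tag{1}$$

Call answer $j$ *light* if $\lambda_j<\lambda_0/8$, and *heavy* otherwise. There are at most $8N/\lambda_0\le N$ heavy answers. With $k=\lceil\lambda_0/2\rceil$,
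$$\sum_{j\text{ light}}\mathbb P[X_j\ge k]\le\sum_{j\text{ light}}(e\lambda_j/k)^k\le eN(e/4)^{k-1}\le1/N.$$
Also $\mathbb P[|Z_j|>\zeta]\le2/N^2$. So the following hold on an event $E$ of probability at least $1-C/N$:

- Equation (1) is valid and $|W(1)|\le\zeta$.
- Every heavy answer, including the gold answer, has $|Z_j|\le\zeta$.
- Every light answer has $X_j<\lambda_0/2$.

Work on $E$, and put $S_j=Z_0-\bar Z_j+D_j$ for $j\ge1$. By (1),
$$X_0\ge x^2-2x\zeta-C\log N>\lambda_0/2,$$
so the gold answer beats every light answer. Each light answer also has $S_j\ge7x/8-2\zeta>0$.

For a heavy answer, use (1) together with $|\sqrt{\lambda_j}/x-1|\le|D_j|/x$ and $|D_j|\le|S_j|+2\zeta$. This gives
$$\Big|\frac{X_0-X_j}{x}-S_j\Big|\le\frac{2\zeta|D_j|+C\log N}{x}\le\frac{|S_j|+\tau}{2},$$
where $\tau=C'(\log N)/x$ for an absolute constant $C'$. Thus $X_0-X_j$ has the same strict sign as $S_j$ whenever $|S_j|>\tau$.

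On $E$, the gold answer therefore wins if $\min_jS_j>\tau$ and loses if $\min_jS_j<-\tau$. Unconditionally, $\min_jS_j$ is $Z_0$ plus an independent variable, so it lies in $[-\tau,\tau]$ with probability at most $\tau$. Since $\Psi_N(p)=\mathbb P[\min_jS_j>0]$, the error is at most $\tau+C/N\le C(\log N)/x$. $\square$

## C Proof of Theorem 1

Throughout, $m$ is sufficiently large.

**Parameters.** Set
$$M=\lceil m^{1/4}\rceil,\quad z=\sqrt{2\log M},\quad t=\sqrt{2\log(4/\eta)},\quad\delta=\sqrt{3t/z},\quad B=z-3t.$$
The range of $\eta$ gives $1\le t\le z/6$. Hence $\delta\le1$ and $B\ge z/2$. Also $z\le\zeta$ and $e^{-t^2/2}=\eta/4$.

Let the gold probability be
$$p_0(w)=(1-w)m^{-2/3}+wm^{-1/2}.$$
Then $x(w)=\sqrt{Np_0(w)}\ge N^{1/6}$, so the error in Lemma 1 is at most $\eta/4$ for every $w$. The coordinate $u(w)=\log(x(w)/x(0))$ increases from $0$ to $(\log m)/12$.

Put $L=\lfloor(\log m)/(144\delta)\rfloor$, which has the claimed order. Define $I_\ell$ and $v_\ell$ by
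$$I_\ell=\{w:(6\ell-6)\delta<u(w)<6\ell\delta\},\qquad u(v_\ell)=(6\ell-3)\delta.$$
On these intervals $u<(\log m)/24$, so $w\le m^{1/2}p_0(w)<m^{-1/12}$.

**Wrong answers.** Let $k_*=\lceil(\log m)/(12\delta)\rceil\le C(\log m)^{5/4}$. Call $k\in\{0,\dots,k_*\}$ *active* unless $6\ell-5\le k\le6\ell-1$ for some $\ell\in S$. For each active $k$, put $y_k=x(0)e^{k\delta}$ and create a group of $M$ *rivals*. Each rival $j$ in the group has
$$\lambda_j(w)=\lambda_0(w)-\frac B2\Big(y_k+\frac{\lambda_0(w)}{y_k}\Big),
\qquad\text{so that}\qquad D_j=B\cosh(u-k\delta).\tag{2}$$
Since $0<D_j\le ezm^{1/12}\le x$, we have $0\le p_j<p_0$.

The gold answer and the rivals have total mass at most $(1+M(k_*+1))m^{-1/2}\le1$. Divide the remaining mass equally among $\lfloor m/2\rfloor$ *fillers*. A filler has probability at most $3/m\le p_0/2$, and hence $D_j\ge x/2\ge2\zeta$.

There are at most $m\le s$ answers. All probabilities are affine in $w$, so $p(w)$ is the mixture of the two LLMs $p(0)$ and $p(1)$.

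**Property 1.** At $v_\ell$ with $\ell\in S$, every active $k$ has $|u-k\delta|\ge3\delta$. Every rival therefore has
$$D_j\ge B(1+9\delta^2/2)\ge z+2t.$$
The probability that some rival has $Z_j>z+t$ is at most
$$(k_*+1)Me^{-(z+t)^2/2}=(k_*+1)e^{-zt}\,\eta/4\le\eta/4.$$
Also $\mathbb P[Z_0\le-t]\le\eta/4$. Outside these two events, all rivals and fillers satisfy $\bar Z_j-D_j\le-t<Z_0$. Thus $\Psi_N\ge1-\eta/2$, and Lemma 1 gives $a_N(v_\ell)\ge1-\eta$.

**Property 2.** If $w\notin\bigcup_{\ell\in S}I_\ell$, some active $k$ has $|u-k\delta|\le\delta/2$. The $M$ rivals in that group have
$$D_j\le B(1+\delta^2/4)\le z-2t.$$
For $y\ge0$, a standard normal variable exceeds $y$ with probability at least $e^{-y^2/2}/(3(y+1))$. The probability that all $M$ rivals have $Z_j<z-t$ is therefore at most
$$\exp\Big(-\frac{e^{zt-t^2/2}}{3(z+1)}\Big)\le\exp\Big(-\frac{e^{z/2}}{3(z+1)}\Big)\le e^{-z^2}\le\eta/4.$$
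Otherwise some rival has $\bar Z_j-D_j\ge t$, and $Z_0$ exceeds $t$ with probability at most $\eta/4$. Thus $\Psi_N\le\eta/2$ and $a_N(w)\le\eta$.

**Property 3.** By (2), the gold answer's lead over each rival is positive and strictly increasing. Each rival's probability also increases, because $B\le2y_k$. The fillers' probabilities therefore decrease, and the lead over them is positive and strictly increasing too. $\square$

**Remark** (Larger budgets). For any fixed $T\ge1$, property 2 can be made to hold at all budgets $N'\in[N,TN]$, with $\Omega_T(\log m)$ intervals. Replace $B$ by $B/\sqrt T$. Widen each interval to half-width $h\delta$, where $h=3+\lceil\operatorname{arcosh}(\sqrt T)/\delta\rceil$, and again deactivate the grid points inside the selected intervals. Property 1 follows from $\cosh(h\delta)\ge\sqrt T\cosh(3\delta)$. Property 2 follows because passing to $N'$ multiplies each $D_j$ by at most $\sqrt T$. Consequently, for $m$ large in terms of $T$, part 2 of Theorem 4 holds even if the learned weight is given $T$ times the budget of its competitor.

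## D Proof of Theorem 2

It suffices to obtain error $C\varepsilon$ when $N\ge\varepsilon^{-8}$, and then rescale $\varepsilon$. We construct polytopes in the space of answer distributions $p$. Their preimages under the linear map $w\mapsto p(w)$ give the representation.

**Slabs.** Let $\delta=\sqrt\varepsilon/(\log m)^{1/4}\le1$ and $R=\lceil\varepsilon^{-2}\log N\rceil$. With $\xi$ uniform on $(0,1)$, define
$$y_{-1}=0,\qquad y_r=(r+\xi)\varepsilon\ \ (0\le r\le R),\qquad y_r=y_R(1+\delta)^{r-R}\ \ (r>R).$$
Then $(\log N)/\varepsilon\le y_R\le2(\log N)/\varepsilon$. Slab $r$ is the set $\{p:y_r^2\le\lambda_0\le y_{r+1}^2\}$. Call it *low* if $r<R$, and *high* otherwise.

We place at most one polytope in each slab, using randomness independent of $\xi$. A fixed $p$ almost surely lies in exactly one slab. It is therefore enough to bound the error within each slab, given $\xi$.

Keep only the slabs whose range of $\lambda_0$ meets $[N\varepsilon/s,N]$. A distribution in a discarded slab has $p_0<\varepsilon/s$. The winner needs at least $N/s$ votes, so Markov's inequality gives $G_N(p)\le\varepsilon$ there.

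The number of high slabs kept is at most
$$2+\frac{\log\min\{N,s/\varepsilon\}}{2\log(1+\delta)}\le\frac{C\log(m/\varepsilon)}\delta.$$
A low slab is kept only if $N\varepsilon/s\le4(\log N)^2/\varepsilon^2$. This implies $\log N\le C\log(m/\varepsilon)$. So at most $C\varepsilon^{-2}\log(m/\varepsilon)$ low slabs are kept, and the size is as claimed.

**High slabs.** In slab $r$, impose the linear inequalities
$$\lambda_0-\lambda_j\ge(\bar Z_j-Z_0)\,\frac{y_r^2+\lambda_0}{2y_r}\qquad(j\ge1).\tag{3}$$
For $p$ in the slab, the fraction equals $\kappa x$, where
$$\kappa=1+\frac{(x-y_r)^2}{2xy_r}\in[1,1+\delta^2/2].$$
Put $V_\kappa=\max_{j\ge1}(\kappa\bar Z_j-D_j)$, and let $\Phi$ be the standard normal distribution function. Then (3) holds with probability $\mathbb E\,\Phi(-V_\kappa/\kappa)$, while $\Psi_N(p)=\mathbb E\,\Phi(-V_1)$. We have
$$\sup_v|\Phi(v/\kappa)-\Phi(v)|\le\kappa-1,\qquad|V_\kappa-V_1|\le(\kappa-1)\max_j|\bar Z_j|,$$
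and
$$\mathbb E\max_j|\bar Z_j|\le\min\{\zeta,\sqrt{2\log(2s)}\}\le2\sqrt{\log m}.$$
The two probabilities thus differ by at most $\delta^2(1+2\sqrt{\log m})/2\le C\varepsilon$. Lemma 1 adds at most $C\varepsilon$, because $x\ge(\log N)/\varepsilon$.

**Low slabs.** Here $\lambda_0\le4(\log N)^2/\varepsilon^2$. By Lemma 2 and $N\ge\varepsilon^{-8}$, passing to independent Poisson counts costs at most $C\varepsilon$.

In slab $r$, further replace the gold count by $Y\sim\mathrm{Poisson}(y_r^2)$. The two Poisson laws have Hellinger affinity $e^{-(x-y_r)^2/2}$. Their total variation distance is therefore at most $x-y_r\le\varepsilon$.

Realize each wrong count $X_j$ as the number of arrivals by time $\lambda_j$ in an independent unit-rate Poisson process, with arrival times $\Gamma_{j,1}<\Gamma_{j,2}<\cdots$. Put $k_j=Y+\mathbf 1[U_j<U_0]$. The gold answer wins exactly when $X_j<k_j$ for all $j\ge1$. If some $k_j=0$, use the empty polytope. Otherwise impose
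$$\lambda_j\le\Gamma_{j,k_j}\qquad(j\ge1).$$
For each fixed $p$, these inequalities almost surely describe the winning event. Their right-hand sides do not depend on $p$.

In both cases, the polytope uses two slab inequalities and one inequality per wrong answer. $\square$

## E Proof of Theorem 4

### E.1 Lower bounds

**Finite budgets.** Apply Theorem 1 with $\eta=\varepsilon$, so that $L\ge c\log m$. Put $\beta=8\varepsilon$, and choose hidden indices $\ell_1,\dots,\ell_{K-1}$ independently and uniformly from $\{1,\dots,L\}$. A random problem is generated as follows.

1. Choose a type $i$ uniformly from $\{1,\dots,K-1\}$.
2. Form $S$ by including each index independently. Index $\ell_i$ has probability $1/2+\beta$, and every other index has probability $1/2$.
3. Take the problem of Theorem 1 for $S$. Give LLM $i$ its second answer distribution, and give all other LLMs its first.

The accuracy on this problem depends only on $w_i$. Since $K\le m^{1/12}$, there is a weight with $w_i=v_{\ell_i}$ for all $i<K$. Its objective is at least $1/2+\beta-\varepsilon$.

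Let $\rho$ be the fraction of types for which the learner's output satisfies $\hat w_i\in I_{\ell_i}$. By property 2,
$$f_N(\hat w)\le1/2+\beta\rho+\varepsilon.$$
An $\varepsilon$-optimal output thus has $\rho\ge5/8$. A successful learner must have $\mathbb E\rho\ge15/32$.

Fix $i$, condition on the other hidden indices, and reveal the type and the set $S$ of every training problem. Compare the sample with one in which type $i$ has no favored index. For every value of $\ell_i$, the Kullback–Leibler divergence is at most $4n\beta^2/(K-1)$. This also bounds the mutual information between $\ell_i$ and the sample. Fano's inequality gives
$$\mathbb P[\hat w_i\in I_{\ell_i}]\le\frac{4n\beta^2/(K-1)+\log2}{\log L}.$$
Averaging over $i$ proves part 2.

**The limit.** For each type $i<K$, use the two two-answer problems with gold probabilities $\frac12\pm\frac12(w_i-\frac1{2K})$. Draw them with probabilities $\frac12\pm4\varepsilon\sigma_i$, where $\sigma_i$ is a hidden uniform sign. An $\varepsilon$-optimal weight has $\operatorname{sign}(w_i-\frac1{2K})=\sigma_i$ for at least $7/8$ of the types. A successful learner therefore recovers an expected fraction of at least $21/32$ of the signs. By Pinsker's inequality, each sign is recovered with probability at most $\frac12+C\varepsilon\sqrt{n/(K-1)}$. Hence $n\ge cK/\varepsilon^2$.

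### E.2 Upper bounds

Let $\Lambda=e+\log m$ for finite $N$, and $\Lambda=e$ for $N=\infty$. We show that $n^*\le CK(\log\Lambda)/\varepsilon^2$. Drop the subscript $N$, and put $f^*=\max_wf(w)$. Define
$$d_+(w,v)=\mathbb E_q\,(a(q,w)-a(q,v))_+,\qquad d(w,v)=\mathbb E_q\,|a(q,w)-a(q,v)|.$$

**Lemma 3** (Candidate weights). *Let $0<r\le1/4$. From $\lceil2K/r\rceil$ training problems, one can construct a random set $\mathcal C_r\subset\Delta_K$ with $\log|\mathcal C_r|\le H(r):=CK\log(\Lambda/r)$ such that, for every fixed $w$,*
$$\mathbb E\min_{v\in\mathcal C_r}d_+(w,v)\le3r.$$

*Proof.* Suppose first that $N<Cr^{-8}$. Since $|a(q,w)-a(q,v)|\le N\|w-v\|_1$, an $\ell_1$-net of radius $r/N$ suffices. There is such a net of size at most $(3N/r)^K$.

Otherwise, every problem has a representation of error $r$ and size $L\le(\Lambda/r)^C$. This follows from Theorem 2, or from Section 3.1 when $N=\infty$. Each piece has the form $\{\mu\ge0\}$, or $\{\mu>0\}$ when $N=\infty$, for a continuous concave function $\mu$ on $\Delta_K$.

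For a finite family $J$ of such functions, let $v(J)$ be the maximizer of $\min_{\mu\in J}\mu$ with the smallest Euclidean norm. It is unique. Let $v(\emptyset)$ be the uniform weight. We claim that some $I\subseteq J$ with $|I|\le2K$ satisfies
$$v(J')=v(J)\qquad\text{whenever }I\subseteq J'\subseteq J.\tag{4}$$

Let $b$ be the optimal value for a nonempty $J$. The convex sets $\{\mu>b\}$, $\mu\in J$, have empty intersection. So do the sets $\{\mu\ge b\}$ together with $\{w:\|w\|_2<\|v(J)\|_2\}$. By Helly's theorem in dimension $K-1$, at most $K$ functions witness each of these two facts. Let $I$ consist of both sets of witnesses. For $J'$ as in (4), the optimal value is then $b$, and $v(J)$ is a maximizer of smallest norm. This proves the claim.

Draw $n=\lceil2K/r\rceil$ problems and independent representations $\mathcal U_1,\dots,\mathcal U_n$. Let $\mathcal C_r$ contain $v(I)$ for every family $I$ of at most $2K$ of their defining functions. Then $|\mathcal C_r|\le(enL/(2K))^{2K}\le e^{H(r)}$.

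Fix $w$, and draw one more problem with representation $\mathcal U_{n+1}$. For each $t\le n+1$ with $w\in\mathcal U_t$, put into $J$ the function of the first piece of $\mathcal U_t$ that contains $w$. The point $v(J)$ lies in all these pieces. Let $v$ be the point obtained in the same way from the first $n$ draws only. By (4), $v\in\mathcal C_r$.

Also by (4), there are at most $2K$ draws whose deletion changes $v(J)$. Exchangeability gives
$$\mathbb P[w\in\mathcal U_{n+1},\ v\notin\mathcal U_{n+1}]\le\frac{2K}{n+1}\le r.$$
The point $v$ is independent of draw $n+1$. Adding the representation errors at $w$ and $v$ gives $\mathbb E\,d_+(w,v)\le3r$. $\square$

**Lemma 4** (Near-optimal weights). *Let $0<r\le1/4$. A set of $r$-optimal weights with pairwise $d$-distances greater than $26r$ has at most $2e^{H(r)}$ elements.*

*Proof.* It suffices to consider finite sets. Let $w$ be $r$-optimal. By Markov's inequality, with probability at least $1/2$ some $v\in\mathcal C_r$ has $d_+(w,v)\le6r$. For this $v$,
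$$d(w,v)=2d_+(w,v)+f(v)-f(w)\le13r.$$
Some realization of $\mathcal C_r$ therefore comes within $13r$ of at least half the set. Each candidate is that close to at most one element. $\square$

**The learner.** Construct $\mathcal C=\mathcal C_{\varepsilon/100}$ from $O(K/\varepsilon)$ problems. Then draw $n=\lceil C_1K(\log\Lambda)/\varepsilon^2\rceil$ fresh problems, where $C_1$ is a large constant. Return a weight $\hat w\in\mathcal C$ that maximizes their average accuracy $\hat f$.

Apply Lemma 3 to a maximizer of $f$. With probability at least $9/10$, some $v^\circ\in\mathcal C$ has $f(v^\circ)\ge f^*-0.3\varepsilon$. Condition on such a set $\mathcal C$, and let $V$ consist of its $\sqrt\varepsilon$-optimal elements. Hoeffding's inequality and a union bound give, with probability at least $19/20$,
$$\max_{v\in\mathcal C}|\hat f(v)-f(v)|\le\sqrt{\frac{H(\varepsilon/100)+4}{2n}}\le\frac{\sqrt\varepsilon}4.$$
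On this event, both $\hat w$ and $v^\circ$ belong to $V$.

For every $0<\tau\le1$, the set $V$ has a $\tau$-net in $d$ of log-size at most $CK\log(\Lambda/\tau)$. If $\tau\ge26\sqrt\varepsilon$, this follows from Lemma 4 with $r=\tau/26$. Otherwise, $V$ itself is small enough.

Let $j_*=\lceil\log_2(1/\varepsilon)\rceil$. Choose $2^{-j}$-nets $V_j$ for $0\le j\le j_*$, with $V_0$ a single point and $V_{j_*}=V$. Let $\pi_jv$ be a nearest point to $v$ in $V_j$, with $\pi_{j_*}v=v$. For $j\ge1$, the functions
$$q\mapsto a(q,\pi_jv)-a(q,\pi_{j-1}v),\qquad v\in V,$$
are bounded by $1$ in absolute value and have second moment at most $3\cdot2^{-j}$. There are at most $e^{h_j}$ of them, where $h_j=CKj\log\Lambda$.

For at most $e^h$ functions bounded by $1$ with second moments at most $\sigma^2$, where $h\ge1$, Bernstein's inequality bounds the expected largest deviation of their sample means by $C(\sigma\sqrt{h/n}+h/n)$ (Boucheron et al., 2013, Chapter 2). Summing over the levels gives
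$$\mathbb E\max_{v\in V}|\hat f(v)-f(v)|
\le\frac1{\sqrt n}+C\sum_{j=1}^{j_*}\Big(\sqrt{\frac{2^{-j}h_j}n}+\frac{h_j}n\Big)
\le C\Big(\frac\varepsilon{\sqrt{C_1}}+\frac{j_*^2\varepsilon^2}{C_1}\Big)\le\frac\varepsilon{100}.$$
By Markov's inequality, this maximum is at most $\varepsilon/5$ with probability at least $19/20$.

All three events hold together with probability at least $4/5$. In that case,
$$f(\hat w)\ge f(v^\circ)-2\varepsilon/5\ge f^*-\varepsilon.$$
This proves part 1 and the upper bound in part 3. $\square$
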